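# The Minimax Constant of Many-Armed Bandits with Costly Reward Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

When rewards must be assessed by a person or an expensive instrument, a bandit algorithm has to decide how much feedback to buy. With $k$ arms, horizon $T$ and price $c$ per label, the optimal regret is known to have order $(ck)^{1/3}T^{2/3}$. What is its leading constant, and is adaptive stopping needed to reach it? We show that, as the number of arms grows, the minimax regret for rewards in $[0,1]$ is $(\kappa+o(1))(ckT^2/2)^{1/3}$. The universal constant $\kappa$ is the value of a Gaussian search game, and it satisfies $1.0003\le\kappa\le1.01$. We give an explicit algorithm that is asymptotically within 1% of optimal, and show that fixing the number of labels in advance loses more than 6%.

## 1 INTRODUCTION

In applications such as content moderation, a system can act cheaply but must pay to learn whether it acted well. Tucker et al. [2023] study this problem as Bandits with Costly Reward Observations (BwCRO). They prove an $\Omega(c^{1/3}T^{2/3})$ regret lower bound. They match its dependence on $c$ and $T$, up to logarithms, with both an adaptive algorithm and a Fixed-N algorithm that buys a predetermined number of labels. The optimal dependence on the number of arms is also known (Section 2.2).

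Bounds on the order of the regret cannot rank these algorithms, and they do not identify the hardest instances. Both questions depend on the leading constant, which we characterize. Write $R^*(k,c,T)$ for the minimax expected regret, including the cost of labels.

**Theorem 1 (Minimax Regret).** *Let $\kappa$ be the constant of Definition 3.2. Along every sequence of parameters with*
$$k\to\infty,\qquad \frac{ck}{T}\to0,\qquad \frac{k}{c^2T}\to0,\tag{1}$$
*we have*
$$R^*(k,c,T)=(\kappa+o(1))\left(\frac{ckT^2}{2}\right)^{1/3}.$$
*Moreover, $1.0003\le\kappa\le1.01$.*

The last two conditions in (1) say that $(ckT^2)^{1/3}$ is much smaller than the trivial bound $T$ and much larger than the free-label rate $\sqrt{kT}$. For fixed $c$, they reduce to $T/k\to\infty$.

We make four contributions. First, we give an explicit algorithm with constant $1.01$ (Theorem 2). Second, we convert strategies for a search game into BwCRO algorithms that approach $\kappa$ (Theorem 3). Third, we prove an explicit lower bound for all $k,c,T$ (Theorem 4), whose proof also shows that Fixed-N algorithms have constant at least $1.074$. Fourth, we prove that no algorithm beats $\kappa$, and that $\kappa\ge1.0003$ (Theorems 5 and 6). Theorem 1 follows from Theorems 2, 3, 5 and 6.

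## 2 SETTING DESCRIPTION

### 2.1 SETTING AND NOTATION

**Bandits with Costly Observations.** Each of $k\ge2$ arms produces independent rewards from an unknown distribution on $[0,1]$. Arm $a$ has mean $\mu_a$, and $\mu^*=\max_a\mu_a$. In each round $t\le T$, a possibly randomized algorithm that knows $k,c,T$ plays an arm $a_t$. It sees the reward only if it buys a label at price $c>0$. If it buys $N_a$ labels of arm $a$ and $N=\sum_aN_a$ in total, then
$$\mathrm{Regret}^\circ=\sum_{t=1}^T(\mu^*-\mu_{a_t}),\qquad \mathrm{cRegret}=\mathrm{Regret}^\circ+cN.$$
We define $R^*$ as the infimum over algorithms of the supremum over instances of $\mathbb E[\mathrm{cRegret}]$. Our algorithms replace each observed reward $r$ by a Bernoulli$(r)$ draw, so we may assume that labels are binary.

**Units.** Put
$$w=\left(\frac{ck}{2T}\right)^{1/3},\qquad n_0=\frac{k}{2w^2},\qquad R_0=Tw=cn_0=\left(\frac{ckT^2}{2}\right)^{1/3}.$$
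Buying $n_0$ labels costs $R_0$, as does committing to an arm with gap $w$. Under (1),
$$w\to0,\qquad w/c\to0,\qquad n_0=o(T),\qquad k/w=2n_0w=o(R_0).\tag{2}$$
Asymptotic notation refers to (1), with all other parameters fixed.

### 2.2 BACKGROUND AND RELATED WORK

**Paid Observations.** The stochastic model appears in Krueger et al. [2016] and Tucker et al. [2023]. For an adversarial version in which any arm can be observed, Seldin et al. [2014] establish the rate $(ck)^{1/3}T^{2/3}$ up to logarithms. In our setting, running MOSS [Audibert and Bubeck, 2009] and then committing attains this rate without logarithms. These results leave a constant factor undetermined.

**Best Arm Identification with Costs.** Harding and Kandasamy [2025] minimize simple regret plus sampling cost, and obtain the minimax rate up to logarithms. Adusumilli [2022] finds the exact minimax rule for two treatments. To our knowledge, no sharp constant was known for many arms with unrestricted means. For the different objective of PAC identification, Hassidim et al. [2020] obtain a constant that is sharp among elimination algorithms. We borrow their use of a random subset to handle instances with many good arms.

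**Sequential Search.** Malloy et al. [2013] use repeated sequential tests, in the tradition of Wald [1947], to find a rare biased coin of known bias. Chandrasekaran and Karp [2014] show that flipping the most promising coin is optimal in that model. Our sweeps and Lemma 5 build on these two ideas. The additional difficulty here is that finding a good arm does not reveal whether a better one remains. Our game also uses promotion between rungs, as in asynchronous successive halving [Li et al., 2020], and replaces a population of arms by one representative, as in Whittle [1988].

## 3 ALGORITHMS

Both of our algorithms find a baseline that few arms exceed, and then search for those arms. We start with an explicit search and then give a general construction.

### 3.1 ALGORITHM FOR MULTI-ARMED BWCRO

#### 3.1.1 One-armed Test

Given a baseline $\beta\in[0,1]$, the *height* of arm $a$ is $x_a=(\mu_a-\beta)/w$. The arm is *high* if $x_a>0$ and *low* otherwise. Let $\ell=\lceil\sqrt k/w^2\rceil=o(n_0)$ and $\zeta=k^{-1/8}$. By Hoeffding's inequality, $\ell$ labels estimate a height to within $\zeta$ with probability $1-o(1)$.

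The procedure $\mathrm{Test}(\theta,s)$ buys up to $\ell$ fresh labels $r_1,r_2,\dots$ of one arm. The arm *fails* as soon as
$$\sum_{i\le n}\left(r_i-\beta-\frac{\theta w}{2}\right)\le-\frac{s\theta}{4w}.$$
If it survives all $\ell$ labels, it *passes* and reports its empirical height $\hat x$.

**Lemma 1 (Test).** *Fix $\theta,s>0$. An arm of height $x$ fails with probability at most $e^{-s\theta(2x-\theta)}$. If the arm is low, has mean $\mu$ and uses $n$ labels, then uniformly in $\beta$ and $\mu$,*
$$\mathbb En\le\frac{s+o(1)}{2w^2},\qquad(\beta-\mu)\,\mathbb En=O(1/w),\qquad(1+|x|)\Pr(\text{pass})=o(1/k).$$

*Proof.* The first claim is trivial unless the increments have positive mean $d=(x-\theta/2)w$. In that case, Hoeffding's lemma makes $\exp(-8d\cdot\text{sum})$ a supermartingale. The maximal inequality bounds the failure probability by $\exp(-8d\cdot s\theta/(4w))$, as required.

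For a low arm and large $k$, Wald's identity gives $(\beta-\mu+\theta w/2)\mathbb En\le s\theta/(4w)+2$. This proves both bounds on $\mathbb En$. Once $\sqrt k\ge s$, passing requires the empirical mean to exceed $\mu$ by $(|x|+\theta/4)w$. This has probability at most $\exp(-2\sqrt k(|x|+\theta/4)^2)$. ∎

#### 3.1.2 Reduction to Search

**Definition 3.1 (Search).** *A search receives $\beta$, buys $N$ labels, and either selects an arm or declines. Let $y=\max(0,\max_ax_a)$. Let $x_{\rm sel}$ be the selected height, or $0$ if the search declines. The shortfall is $y-(x_{\rm sel})_+$, and the loss is $N/n_0$ plus the shortfall. A search is safe if, uniformly over all instances and baselines,*
$$\mathbb E\sum_aN_a(\beta-\mu_a)_+=o(R_0),\qquad\mathbb E(-x_{\rm sel})_+=o(1).$$
*An instance with a baseline is $(m,B)$-sparse if at most $m$ arms are high and $y\le B$.*

**Lemma 2 (Reduction).** *Let $V<\infty$. Suppose that for every $m$ and $B$, some safe search has expected loss at most $V+o(1)$, uniformly over $(m,B)$-sparse instances. Then $\limsup R^*/R_0\le V$.*

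Appendix A.1 constructs the algorithm. It finds a baseline with four short runs of MOSS, performs the search, and commits.

#### 3.1.3 Multi-armed Bandit Algorithm

$\mathrm{Sweep}(\theta,s)$ applies $\mathrm{Test}(\theta,s)$ to every arm, and does nothing if $s=0$. On sparse instances it uses at most $(s+o(1))n_0$ labels in expectation, so we call $s$ its *length*.

The algorithm makes short sweeps until it finds a good arm. After a late discovery it stops, because a much better arm would probably have appeared already. After an early discovery it makes one more sweep, aimed at much better arms. Let $\bar s=\log(3/2)$ and $t_i(s)=u_i(1-s/s_i)_+$, with the following constants.

| $i$ | $\chi_i$ | $\theta_i$ | $u_i$ | $s_i$ |
|---|---|---|---|---|
| 1 | 0.7 | 2.5 | 0.112 | 0.212 |
| 2 | 0.9 | 3 | 0.094 | 0.194 |

> **Algorithm 1** Sweep-and-Stop
>
> **Given:** A baseline $\beta$ and an integer $J$. Set $\delta=\bar s/J$.
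>
> **Phase 1:** Run $\mathrm{Sweep}(1,\delta)$ up to $J$ times. End the phase after the first sweep that reports an estimate of at least $\chi_1$. Call this a *trigger*.
>
> **Phase 2:** If sweep $j$ triggered, set $s=j\delta$. Take $i=2$ if some estimate is at least $\chi_2$, and $i=1$ otherwise. Run $\mathrm{Sweep}(\theta_i,t_i(s))$.
>
> Select the arm with the largest reported estimate. Decline if no arm passed.

The analysis uses one elementary inequality, proved in Appendix A.2.

**Lemma 3.** *For $h>0$, let $f(h)=\frac{1-e^{-h\bar s}}h+\frac{1+h}2e^{-h\bar s}$. Then $f(h)\le1$ and $f(h)+\min\{0.094,\,0.0092h\}\le1.01$.*

**Theorem 2 (Regret of Sweep-and-Stop).** *Algorithm 1 is safe and has expected loss at most $1.01+\delta+o(1)$ on $(m,B)$-sparse instances. Consequently, $\limsup R^*/R_0\le1.01$.*

*Proof.* Each arm takes at most $J+1$ tests from a fixed finite list, so safety follows from Lemma 1 and (2).

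Let $\Lambda$ be the total length of the sweeps plus the shortfall. The expected loss is at most $\mathbb E\Lambda+o(1)$. We have $t_2\le t_1$, and each function $s+t_i(s)$ is increasing and at most $\bar s$ on $[0,\bar s]$. The total length is therefore at most $\bar s$, which settles the case $y=0$. Otherwise, fix a best arm $a^*$.

Draw the labels of all possible tests in advance. With probability $1-o(1)$, no low arm passes any test and all reported estimates are accurate to $\zeta$. Since $\Lambda\le\bar s+B$, it suffices to make the pathwise comparisons below on this event. In particular, the shortfall is at most $2\zeta$ if $a^*$ ever passes.

Condition on the labels of all other arms. They determine a *reference run*, in which $a^*$ is made to fail every test.

**What if the reference run triggers?** Suppose that it triggers at length $s$ with row $i$, and put $t=t_i(s)$. If $y\le1$, then $\Lambda\le\bar s+0.3+2\zeta<1$ for large $k$.

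Now let $y>1$. If $a^*$ passes in Phase 1, the actual run triggers at some $s'\le s$ with row 2. Otherwise it performs the same sweeps as the reference run. In either case its length is at most $s+t$. If $a^*$ fails all the reference tests, the shortfall is at most $y-\chi_i+\zeta$. Up to $o(1)$, Lemma 1 thus bounds the conditional mean of $\Lambda$ by
$$s+t+(y-\chi_i)\exp\{-s(2y-1)-t\theta_i(2y-\theta_i)\}.$$
This is convex in $(s,t)$, and $(s,t)$ lies in the convex hull of $(0,u_i)$, $(s_i,0)$ and $(\bar s,0)$. At each vertex we maximize over $y$, using
$$g(u,\theta,\chi):=u+\sup_y\,(y-\chi)e^{-u\theta(2y-\theta)}=u+\frac{e^{u\theta(\theta-2\chi)-1}}{2u\theta}.$$
The six values, rounded up, are all below $1.01$:

| $i$ | $g(u_i,\theta_i,\chi_i)$ | $g(s_i,1,\chi_i)$ | $g(\bar s,1,\chi_i)$ |
|---|---|---|---|
| 1 | 1.0060 | 1.0092 | 0.80 |
| 2 | 1.0090 | 1.0059 | 0.74 |

**What if it does not trigger?** Put $h=2y-1$. If $y\le0.71$, we have the bound $\bar s+ye^{-\bar sh_+}+o(1)$. Its main term is increasing on $[0,0.71]$ and is below $1.005$ at $y=0.71$.

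If $y>0.71$, the actual run triggers at the length $\rho$ where $a^*$ first passes, provided $\rho\le\bar s$. Take $i=1$ if $y\le0.91$, and $i=2$ otherwise. Then $\Lambda\le\phi(\rho)+2\zeta$, where
$$\phi(u)=u+t_i(u)\quad(u\le\bar s),\qquad\phi(u)=\bar s+y\quad(u>\bar s).$$
The function $\phi$ is nondecreasing, with slope at most $1$ on $[0,\bar s]$. By Lemma 1, $\rho$ is stochastically dominated by $\delta\lceil Z/\delta\rceil$, where $Z$ is exponential with rate $h$. Since $\bar s$ is a multiple of $\delta$,
$$\mathbb E\phi(\rho)\le\delta+\mathbb E\phi(Z)\le\delta+f(h)+\min\{u_i,\,hu_is_i/2\}.$$
For $i=1$, we have $h\le0.82$, so the last term is below $0.01$. For $i=2$, we have $u_2s_2/2<0.0092$. Lemma 3 gives the bound $1.01+\delta$ in both cases.

**Conclusion.** Average over the other arms, apply Lemma 2, and let $J\to\infty$. ∎

### 3.2 GENERAL ALGORITHM FOR BWCRO

To reach the exact constant, we optimize over a richer family of searches. In the following game, the low arms are represented by one driftless random walk and each high arm by a walk with positive drift.

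**Definition 3.2 (Ladder Game).** Fix $H>0$. The player chooses an integer $M\ge1$ and sets $\delta=H/M$.

- A *walker* of drift $x$ has scores $W_n=\xi_1+\dots+\xi_n$ for $1\le n\le M$, with independent $\xi_i\sim\mathcal N(x\delta,\delta/2)$. It also has an independent score $W_0$, uniform on $[0,1]$. It starts on rung $0$.
- A *move* is a pair $(n,z)$ with $0\le n<M$ and $z\in[-\infty,\infty)$. Every walker currently on rung $n$ with $W_n>z$ climbs to rung $n+1$.
- The *cost* of a fixed sequence of moves is $\delta$ times the expected final rung of a walker of drift $0$.
- A *configuration* $X$ is a finite multiset of positive drifts, with one independent hidden walker for each. When a walker reaches the top rung $M$, its drift is *announced*. The player observes nothing else.

A *strategy* consists of $M$ and a randomized rule for moving or stopping. It makes a bounded number of moves, taken from a finite set. Its loss is the cost of its moves, plus $\max X$, minus the largest announced drift, with $\max\emptyset=0$. For a finite family $\mathcal C$ of configurations, define
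$$v(H,\mathcal C)=\inf_{\text{strategies}}\ \max_{X\in\mathcal C}\ \mathbb E[\text{loss}],\qquad\kappa=\sup_{H,\,\mathcal C}v(H,\mathcal C).$$

The game is *monotone*: under a fixed sequence of moves, lowering a walker's scores never raises its rung. This follows by induction on the moves.

> **Algorithm 2** Ladder Search
>
> **Given:** A baseline $\beta$, a strategy $\sigma$, and $\epsilon,u,B>0$. Set $b=\lceil\delta/(2w^2)\rceil$, $D=\sqrt{c/w}$ and $\Gamma=\epsilon\mathbb Z\cap(0,B+1]$.
>
> **Climbing:** Treat every arm as a walker with its own uniform $W_0$, and apply the moves of $\sigma$. Each climb buys $b$ labels. The score increment is $2w\sum(r_i-\beta)$ plus independent $\mathcal N(0,\delta/2-2\delta\beta(1-\beta))$ noise. Discard an arm as soon as the sum of $r_i-\beta$ over all its climbing labels falls below $-D/w$.
>
> **Announcing:** When an arm reaches the top, run $\mathrm{Test}(\epsilon,u)$ on it. If it passes and $\bar x=\epsilon\lfloor\hat x/\epsilon\rfloor$ lies in $\Gamma$, form a *shadow* walker with scores $W_n-(\hat x-\bar x)n\delta$. Apply all past and future moves to the shadow. Announce $\bar x$ to $\sigma$ when the shadow reaches the top.
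>
> When $\sigma$ stops, select the arm with the largest reported estimate. Decline if no arm passed.

By monotonicity, a shadow never reaches the top before its arm does. Every announcement can therefore be made on time.

**Theorem 3 (Regret of Ladder Search).** $\limsup R^*/R_0\le\kappa$.

*Proof.* We may assume that $\kappa<\infty$. Fix $m,B,\epsilon$. Choose $u>0$ with $Be^{-u\epsilon^2}\le\epsilon$, and put $H=u/\epsilon$. Let $\mathcal C$ consist of all multisets of at most $m$ points of $\Gamma$. Take a strategy $\sigma$ whose expected loss is at most $\kappa+\epsilon$ on $\mathcal C$.

**Safety.** By Wald's identity and the discarding rule, the climbing labels contribute at most
$$k(D/w+1)=2R_0\sqrt{w/c}+k=o(R_0)$$
to $\mathbb E\sum_aN_a(\beta-\mu_a)_+$. Lemma 1 handles the tests and the selected arm.

**High arms.** Draw the test labels in advance. With probability $1-o(1)$, no low arm would pass, and the estimates of the high arms are accurate to $\zeta$. Also, with probability $1-o(1)$, no high arm is discarded. This follows from Kolmogorov's inequality, since an arm has $O(w^{-2})$ climbing labels and $D\to\infty$.

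Condition on accurate test labels for the high arms. Let $X\in\mathcal C$ collect the values $\bar x\in\Gamma$ of those that would pass. Their shadows are independent. By the Lindeberg theorem, each shadow's increments converge in law to $\mathcal N(\bar x\delta,\delta/2)$. The convergence is uniform over instances, because it holds along every sequence of them.

The strategy uses finitely many thresholds, and the limiting scores have densities. Its play is therefore within $o(1)$ in total variation of the game on $X$. Let $S$ be the cost of its moves.

**Labels.** The high arms use $o(n_0)$ labels. The play against their shadows is independent of the low arms. By coupling and monotonicity, a low arm climbs no higher than an arm of mean $\beta$, whose scores converge to those of a driftless walker. Hence a low arm has expected rung at most $\mathbb ES/\delta+o(1)$, and it reaches the top with probability at most $\mathbb ES/H+o(1)$. Adding the tests by Lemma 1 gives
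$$\mathbb EN/n_0\le(1+u/H)\,\mathbb ES+o(1)=(1+\epsilon)\,\mathbb ES+o(1).$$

**Shortfall.** On the events above, $(x_{\rm sel})_+$ is at least the largest announced drift minus $\zeta$. Moreover, $y\le\max X+\epsilon+\zeta$, unless $y\ge\epsilon$ and the best arm would fail its test. This exception contributes at most $Be^{-u\epsilon^2}\le\epsilon$ in expectation.

**Conclusion.** The expected loss is at most $(1+\epsilon)(\kappa+\epsilon)+2\epsilon+o(1)$. Apply Lemma 2 and let $\epsilon\to0$. ∎

## 4 LOWER BOUND

We first sharpen the single-biased-coin argument used by Tucker et al. [2023]. We then allow several biased coins, which gives the exact constant.

### 4.1 ONE BIASED COIN

**Theorem 4 (Explicit Lower Bound).** *For all $k\ge2$, $c>0$ and $T\ge1$,*
$$R^*\ge\left(k^{-1/k}-k^{-1}\right)\frac T2\sqrt{1-e^{-4w^2}}.$$
*Under (1), the right side is $(1-o(1))R_0$.*

The proof tracks the geometric mean of the likelihood ratios, whose expectation is the affinity of Matusita [1967].

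*Proof.* Define $\Delta>0$ by $1-4\Delta^2=e^{-4w^2}$, so that $\Delta\le w$. Under $\Pr$, a uniformly random coin $a^*$ has mean $1/2+\Delta$ and the others are fair. Under $\Pr_0$, all coins are fair. Let $L_{a,t}$ be the likelihood ratio of "coin $a$ is biased" to $\Pr_0$ before round $t$, and put $G_t=\prod_aL_{a,t}^{1/k}$.

Under $\Pr_0$, a label multiplies $G_t$ by $(1\pm2\Delta)^{1/k}$. By Jensen's inequality, this factor has mean at least $e^{-2w^2/k}\ge1-1/n_0$. Also, $G_t\le k^{-1}\sum_aL_{a,t}$, which is the density of $\Pr$ with respect to $\Pr_0$. Summing over rounds gives
$$\mathbb E_0G_t\ge1-\mathbb EN/n_0.$$
Now divide the ratio of the played arm by $k$ and apply the AM–GM inequality:
$$k^{-1/k}G_t\le\frac1k\sum_{a\ne a_t}L_{a,t}+\frac{L_{a_t,t}}{k^2}.$$
Since $\mathbb E_0L_{a_t,t}\le k$, we obtain
$$\Pr(a_t\ne a^*)\ge k^{-1/k}\,\mathbb E_0G_t-k^{-1}.\tag{3}$$
Therefore
$$\mathbb E[\mathrm{cRegret}]\ge T\Delta(k^{-1/k}-k^{-1})+(c-T\Delta/n_0)\,\mathbb EN.$$
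The last term is nonnegative because $Tw=cn_0$. ∎

**Remark (Fixed-N Algorithms).** *An algorithm that buys a predetermined number of labels has worst-case regret at least $(\frac32e^{-1/3}-o(1))R_0$, where $\frac32e^{-1/3}>1.074$.*

*Proof.* Suppose that it buys $sn_0$ labels. Passing to a subsequence, we may assume that $s$ converges, since the claim is immediate if $s\to\infty$. For fixed $x>0$, replace $w$ by $xw$ in the definition of $\Delta$. Jensen's inequality gives $\mathbb E_0G_t\ge\exp(\mathbb E_0\log G_t)\ge e^{-sx^2}$. By (3), the regret is at least $(s+xe^{-sx^2}-o(1))R_0$. Maximizing over $x$ gives the constant $s+(2es)^{-1/2}$, whose minimum is $\frac32e^{-1/3}$. ∎

### 4.2 THE MATCHING LOWER BOUND

Given a sequence of moves, let $P_j(x)$ be the probability that a walker of drift $x$ is on top after the first $j$ moves.

**Lemma 4 (Uniform Marks).** *The game is unchanged if each walker has an independent uniform mark $U\in[0,1]$ and is announced at the first $j$ with $U\le P_j(x)$. The player may also be told the marks of announced walkers.*

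*Proof.* For every fixed sequence of moves, both versions give independent announcement times with distribution functions $j\mapsto P_j(x)$. Every play therefore has the same probability in both versions. Given an announcement at move $j$, the mark is uniform on $(P_{j-1}(x),P_j(x)]$, so the player can generate it privately. ∎

**Theorem 5 (Matching Lower Bound).** $\liminf R^*/R_0\ge\kappa$.

The idea is to turn an arbitrary algorithm into a strategy. The strategy runs the algorithm on simulated fair coins, and uses announcements to decide which of the heavily sampled coins are biased.

*Proof.* Fix $H,\mathcal C,M$ and $\gamma>0$. Put $\delta=H/M$ and $b=\lceil\delta/(2w^2)\rceil$. Let $\pi$ be an algorithm with worst-case regret $R$. For $X=\{x_1,\dots,x_m\}\in\mathcal C$, the *true experiment* gives means $1/2+wx_i$ to distinct, uniformly random coins $\alpha_i$. All other coins are fair.

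Split the first $Mb$ labels of each coin into $M$ blocks of length $b$. A block is *opened*, and drawn in full, when $\pi$ first requests one of its labels. A coin's rung is its number of opened blocks. Let $L_a(x)$ be the likelihood ratio of those blocks for mean $1/2+wx$ against mean $1/2$. Without a time index, it denotes the final value.

Each label in a block multiplies $L_a(x)^2$ by $(1\pm2wx)^2$, whose mean lies in $[1,1+O(w^2)]$. Since $Mb=O(w^{-2})$, there is a constant $C$ such that
$$\mathbb EL_a(x)^2\le C\tag{4}$$
in every experiment below, for every drift $x$ occurring in $\mathcal C$.

**What does the algorithm pay?** Define a partial map $\varphi$ by setting $\varphi(i)=\alpha_i$ if coin $\alpha_i$ reaches the top. A *record* $\omega$ lists the actions, the opened blocks, all later labels, and $\varphi$. Put
$$\Lambda(\omega)=\frac\delta k\,\#\{\text{opened blocks}\}+\max X-\max_{i\in\operatorname{dom}\varphi}x_i.$$
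Then $0\le\Lambda\le H+\max X$, and the first term is at most $N/n_0+\delta$.

Consider the event that $a_t=\alpha_i$ and that $\alpha_i$ never reaches the top. If coin $\alpha_i$ were fair, this event would have probability at most $1/(k-m+1)$. On the event, the likelihood ratio between the two experiments is $L_{\alpha_i}(x_i)$. By (4) and Cauchy–Schwarz, its true probability is $O(k^{-1/2})$. Averaging over $t$ gives
$$\mathbb E_{\rm true}\Lambda\le R/R_0+\delta+o(1).\tag{5}$$

**How can the record be simulated?** After the $j$th opening, let
$$Q_j(x)=\frac1k\sum_{a\text{ on top}}L_a(x).$$
For $V\in(0,\infty)^m$, define $\mathrm{Sim}(V)$ as follows. Run $\pi$, drawing every block from a fair coin. If the $j$th opening takes coin $a$ to the top, set $\varphi(i)=a$ for every $i$ with
$$Q_{j-1}(x_i)<V_i\le Q_j(x_i).$$
Labels of $a$ beyond its $M$ blocks then have mean $1/2+w\max\{x_i:\varphi(i)=a\}$.

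Let the $V_i$ be independent and uniform on $[0,1+\gamma]$. Call a record *good* if $\varphi$ is injective and $k^{-1}\sum_aL_a(x_i)\le1+\gamma$ for every $i$.

In the true experiment, condition on the $\alpha_i$. The processes $L_a-1$ of the fair coins are orthogonal martingales, because only one changes at each opening. By (4), their sum has variance $O(k)$, and the biased coins contribute $O(1)$ in expectation. The true record is therefore good with probability $1-o(1)$.

For a good record, let $\lambda(\omega)$ be the product of three factors: the probabilities of the algorithm's choices, the fair-coin probabilities of the blocks, and the probabilities of the later labels given $\varphi$. Write $(k)_m=k(k-1)\cdots(k-m+1)$ and
$$A(\omega)=\lambda(\omega)\prod_{i\in\operatorname{dom}\varphi}\frac{L_{\varphi(i)}(x_i)}k\prod_{i\notin\operatorname{dom}\varphi}\Big(\frac1k\sum_{a\text{ not on top}}L_a(x_i)\Big).$$
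Summing over the possible $\alpha_i$, and dropping the requirement that they be distinct, gives
$$\Pr\nolimits_{\rm true}(\omega)\le\frac{k^m}{(k)_m}A(\omega).$$

Under $\mathrm{Sim}(V)$, the record has probability $\lambda(\omega)$ whenever $V$ lies in a certain box. Side $i$ of this box has length $L_{\varphi(i)}(x_i)/k$ if $i\in\operatorname{dom}\varphi$, and length $1+\gamma-Q_{\rm final}(x_i)$ otherwise. Since the record is good,
$$\Pr\nolimits_{\rm Sim}(\omega)\ge(1+\gamma)^{-m}A(\omega).$$
The two laws are thus within $m\gamma+o(1)$ in total variation. Taking instead $V_i=U_i+\gamma$, with $U_i$ uniform on $[0,1]$, adds at most $m\gamma$. Consequently,
$$\mathbb E_{\mathrm{Sim}(U+\gamma)}\Lambda\le\mathbb E_{\rm true}\Lambda+2m\gamma(H+\max X)+o(1).\tag{6}$$

**How can the player run the simulation?** Whenever a simulated coin leaves rung $n$, the player makes a move $(n,z)$ under which a driftless walker climbs with probability exactly $1/k$. Such a $z$ exists. Indeed, by induction, the walker's probability of being on each rung equals the fraction of coins on that rung, and its scores have no atoms.

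There are at most $kM$ moves, taken from a finite set, and their cost is the first term of $\Lambda$. These moves always promote the highest available scores. Appendix A.3 proves the following consequence.

**Lemma 5 (Dominance).** *Suppose that fair blocks are opened in any adaptive order, with moves chosen as above. For fixed $x,\gamma>0$,*
$$\Pr\big(Q_j(x)>P_j(x)+\gamma\text{ for some }j\big)=o(1),$$
*uniformly over the rule for opening blocks.*

The player runs $\mathrm{Sim}(U+\gamma)$ with the marks of Lemma 4. It stops early if $Q_j(x)>P_j(x)+\gamma$ for some drift $x$ occurring in $\mathcal C$. Until then, $U_i+\gamma\le Q_j(x_i)$ implies $U_i\le P_j(x_i)$. Every walker needed by the simulation has therefore been announced, so this is a valid strategy that does not use knowledge of $X$.

**Conclusion.** The strategy's loss is bounded, and is at most $\Lambda$ unless it stops early. By (5), (6) and Lemma 5,
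$$v(H,\mathcal C)\le R/R_0+H/M+C'\gamma+o(1),$$
where $C'$ depends only on $H$ and $\mathcal C$, and the error is uniform in $\pi$. Take the infimum over $\pi$ and the limit (1). Then let $\gamma\to0$ and $M\to\infty$, and take the supremum over $H$ and $\mathcal C$. ∎

### 4.3 ONE BIASED COIN IS NOT THE WORST CASE

Could the constant in Theorem 4 already be exact? A strategy with loss $1$ on a single walker of drift $1$ must stop as soon as it finds that walker. Several such walkers can then hide a much better one.

**Theorem 6.** $\kappa\ge1.0003$.

*Proof.* Let $X_1=\{1\}$, and let $X_2$ consist of one $4$ and sixteen $1$s. Take any $\eta>\kappa-1$. For every $H$, some strategy has expected loss at most $1+\eta$ on both. In this proof, $o(1)$ refers to $H\to\infty$.

**How early can a walker be announced?** Consider fixed moves of cost $s$, and write $P(x)$ for the probability of reaching the top. A walker's final rung is a stopping time for its scores. Each step has Kullback–Leibler divergence $x^2\delta$ between drifts $0$ and $x$. With $h_2$ denoting binary entropy, data processing gives
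$$x^2s\ge\mathrm{kl}(P(0),P(x))\ge(1-P(0))\log\frac1{1-P(x)}-h_2(P(0)).$$
Since $P(0)\le s/H$, there is $\gamma=o(1)$ such that $-\log(1-P(x))\le x^2s+\gamma$ whenever $s\le H^{1/3}$ and $x\in\{1,4\}$.

For each walker, put $Z=-\log(1-U)-\gamma$. Condition on all the $Z$ being positive, which makes them independent standard exponentials. This multiplies the expected loss by at most $e^{17\gamma}$. Next, suppress the announcements of walkers with $Z>H^{1/3}$. This adds at most $17(H+4)e^{-H^{1/3}}$.

In the modified game, both expected losses are at most $1+\eta'$, where $\eta'=\eta+o(1)$. A walker can be announced at cost $s$ only if $Z\le x^2s$.

**The loss on $X_1$.** Fix the strategy's random seed. Let $S(Z)$ be its final cost on $X_1$, and let $S_0$ be its cost when nothing is announced. If $Z>S_0$, the loss is $S_0+1$. If $Z\le S_0$, then $S(Z)\ge Z$. The loss is therefore at least
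$$\min(Z,S_0)+\mathbf 1\{Z>S_0\}+(S(Z)-Z)_+.$$
The first two terms have total mean $1$. Hence $\mathbb E(S(Z)-Z)_+\le\eta'$.

**The loss on $X_2$.** Let $Z_1$ be the smallest $Z$ among the sixteen walkers of drift $1$, and put $Y=(S(Z_1)-Z_1)_+$. The density of $Z_1$ is $16e^{-16z}\le16e^{-z}$, so $\mathbb EY\le16\eta'$.

Given $Z_1$ and the seed, the other fifteen walkers all have $Z>S(Z_1)$ with probability $e^{-15Y}$. Independently, the walker of drift $4$ has $Z>16S(Z_1)$ with probability at least $e^{-16Z_1-16Y}$. When both events occur, the play is the same as on $X_1$, and the loss is at least $3$. Thus
$$1+\eta'\ge3\,\mathbb Ee^{-16Z_1-31Y}\ge3\left(\tfrac12-31\cdot16\,\eta'\right).$$
Letting $H\to\infty$ gives $\eta\ge1/2978>0.0003$. ∎

## 5 CONCLUSIONS

With many arms, the minimax regret of BwCRO has a single leading constant throughout the $T^{2/3}$ regime. The coefficient of $(ck)^{1/3}T^{2/3}$ is $2^{-1/3}\kappa$, which lies between $0.7939$ and $0.8017$. Attaining it requires adaptive stopping, and Sweep-and-Stop comes within 1%. We do not have a closed form for $\kappa$ or a rate of convergence. The exact constants for fixed $k\ge3$ and for contextual problems are outside the scope of this paper.

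## A APPENDIX

### A.1 PROOF OF LEMMA 2

We use the following result of Audibert and Bubeck [2009]. On any set $\mathcal S$ of arms with rewards in $[0,1]$, MOSS has expected regret at most $49\sqrt{|\mathcal S|n}$ over $n$ labeled rounds. Let $\mathrm{Pick}(\mathcal S,n)$ run MOSS and return the arm played in a uniformly random round. Its expected gap to the best arm of $\mathcal S$ is at most $49\sqrt{|\mathcal S|/n}$.

**Finding a baseline.** Fix $\epsilon,\gamma\in(0,1)$ and proceed as follows.

1. Obtain $q_1,q_2,q_3$ from independent runs of $\mathrm{Pick}([k],\lceil\epsilon n_0/3\rceil)$.
2. Let $\mathcal S$ consist of $q_1$ and $\lceil\gamma k\rceil$ independent, uniformly drawn arms. Put $q_4=\mathrm{Pick}(\mathcal S,\lceil\epsilon n_0\rceil)$.
3. Label each $q_i$ another $\ell$ times. Let $q$ have the largest empirical mean $\hat\mu$, and set $\beta=\min\{1,\hat\mu+2\epsilon w\}$.

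This uses $(2\epsilon+o(1))n_0$ labels. Every $q_i$ has expected gap $O(w)$ to $\mu^*$, and this gap equals the expected per-round regret of the run that produced it. The three steps therefore contribute $O(n_0w)=o(R_0)$ to $\mathbb E[\mathrm{Regret}^\circ]$.

**How far is the baseline from the best arm?** Let $Zw$ be the smallest gap among $q_1,q_2,q_3$, and put $C_1=49\sqrt{6/\epsilon}$. Markov's inequality and independence give $\Pr(Z>z)\le(C_1/z)^3$, so $\mathbb EZ^2\le3C_1^2$. Define
$$Y=\max\{\mu^*-\mu_q,\ \mu^*-\beta\}/w.$$
Then $Yw$ is at most $Zw$ plus twice the largest estimation error in step 3. These errors have second moment $o(w^2)$. Hence, eventually, $\mathbb EY^2\le C:=4C_1^2$. This constant does not depend on $\gamma$.

**How many arms are high?** The set $\mathcal S$ misses the best $m$ arms with probability at most $e^{-\gamma m}$. The gap of $q_4$ within $\mathcal S$ exceeds $\epsilon w$ with probability at most $49\sqrt{2\gamma/\epsilon^3}+o(1)$.

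Suppose that neither event occurs and that all errors in step 3 are at most $\epsilon w$. Then $\beta$ is at least the $m$th largest mean, and $\mu_q\ge\beta-3\epsilon w$. Let $\mathcal G$ be the event that the instance is $(m,B)$-sparse and $\mu_q\ge\beta-3\epsilon w$. Since $y\le Y$,
$$\Pr(\mathcal G^c)\le p+o(1),\qquad p=e^{-\gamma m}+49\sqrt{2\gamma/\epsilon^3}+C/B^2.$$

**Regret.** Fix a constant $K$. Run the search for $(m,B)$, interrupting it if it tries to exceed $Kn_0$ labels. Commit to the selected arm, or to $q$ if the search declines or is interrupted. By (2), all of this fits within the horizon. By safety, the search contributes at most $Kn_0w\,\mathbb EY+o(R_0)=o(R_0)$ to $\mathbb E[\mathrm{Regret}^\circ]$.

It remains to bound the search's label count divided by $n_0$, plus the committed gap divided by $w$.

- On $\mathcal G$, this sum is at most the loss of the uninterrupted search, plus $3\epsilon$, plus $Y$ if there is an interruption. By Markov's inequality, an interruption on $\mathcal G$ has probability at most $V/K+o(1)$.
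- On $\mathcal G^c$, the sum is at most $K+Y+(-x_{\rm sel})_+$.

Cauchy–Schwarz and safety now give
$$\mathbb E[\mathrm{cRegret}]/R_0\le V+5\epsilon+\sqrt{CV/K}+Kp+\sqrt{Cp}+o(1).$$

**Conclusion.** Given $\epsilon$, choose $K$ large. Then choose $\gamma$ small and $m,B$ large, so that the three terms involving $K$ or $p$ sum to at most $\epsilon$. Finally, let $\epsilon\to0$. ∎

### A.2 PROOF OF LEMMA 3

Put $u=h-1$. Since $e^{-\bar s}=2/3$,
$$1-f(h)=\frac u{1+u}\left[1-(1+u/3)e^{-\bar su}\right].$$
The function $\log(1+u/3)-\bar su$ is concave and vanishes at $u=-1$ and $u=0$. For $-1<u\le0$, both factors above are therefore nonpositive. This proves both claims for $h\le1$.

For $u\ge0$, the inequality $\bar s-1/3>0.07$ gives $(1+u/3)e^{-\bar su}\le1/(1+0.07u)$. Thus
$$1-f(h)\ge\frac{0.07u^2}{(1+u)(1+0.07u)}\ge0.$$
For $u\ge10$, the fraction exceeds $0.37$, and hence $0.094$. For $0\le u\le10$,
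$$(1+u)(1+0.07u)(0.0092u-0.0008)\le-0.0008+0.009u+0.02u^2\le0.07u^2.$$
The last step holds because $0.05u^2-0.009u+0.0008$ has negative discriminant. It follows that $1-f(h)\ge0.0092u-0.0008=0.0092h-0.01$. ∎

### A.3 PROOF OF LEMMA 5

Give coin $a$ the scores $W_n^a=2w\sum(r_i-1/2)$, where the sum runs over its first $n$ blocks. The score $\hat\xi$ of one fair block converges to $\xi\sim\mathcal N(0,\delta/2)$ in Kolmogorov distance.

Regard the first $j$ moves as fixed. For $n\ge1$, define the following probabilities for a driftless walker:
$$F_{n,j}(z)=\Pr(\text{rung}\ge n,\ W_n>z),\qquad G_{n,j}(z)=\Pr(\text{rung}\ge n+1,\ W_n>z).$$
Let $\hat F_{n,j}$ and $\hat G_{n,j}$ be the corresponding fractions of the $k$ coins. For $n=0$, define both $G_{0,j}(z)$ and $\hat G_{0,j}(z)$ as $\mathbf 1\{z<0\}$ times the fraction of coins that have left rung $0$. Put $e_0=0$ and
$$e_n=\sup_{j,z}\big(\hat F_{n,j}(z)-F_{n,j}(z)\big)_+.$$
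We show by induction on $n$ that $e_n\to0$ in probability.

**Leaving a rung.** Suppose that move $j$ starts from rung $n\ge1$. The probability mass waiting there has tail function $F_{n,j}-G_{n,j-1}$, and the move promotes its highest part of mass $1/k$. The algorithm promotes just one coin. Therefore
$$G_{n,j}=\min\{F_{n,j},\ G_{n,j-1}+1/k\},\qquad\hat G_{n,j}\le\min\{\hat F_{n,j},\ \hat G_{n,j-1}+1/k\}.$$
Moves from other rungs change neither $G_n$ nor $\hat G_n$. Induction on $j$ gives
$$\hat G_{n,j}\le G_{n,j}+e_n.\tag{7}$$
This also holds for $n=0$.

**Arriving at the next rung.** Whether a walker reaches rung $n+1$ is independent of its next increment. Hence $F_{n+1,j}(z)=\mathbb E_\xi G_{n,j}(z-\xi)$. For the coins and a fixed $z$, the process
$$\hat F_{n+1,j}(z)-\mathbb E_{\hat\xi}\,\hat G_{n,j}(z-\hat\xi)$$
is a martingale in $j$. It has at most $k$ nonzero increments, each of size at most $1/k$. By Doob's inequality, its maximum absolute value is $O_P(k^{-1/2})$.

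Since $\hat G_{n,j}$ is monotone with values in $[0,1]$, replacing $\hat\xi$ by $\xi$ changes the expectation by at most their Kolmogorov distance. Together with (7), this gives
$$\sup_j\big(\hat F_{n+1,j}(z)-F_{n+1,j}(z)\big)\le e_n+o_P(1)$$
for each fixed $z$.

To make the bound uniform in $z$, split the line into finitely many intervals, each of $\mathcal N(0,(n+1)\delta/2)$-measure at most $\epsilon$. Both tail functions are nonincreasing and agree at $-\infty$, and $F_{n+1,j}$ varies by at most $\epsilon$ on each interval. Thus $e_{n+1}\le e_n+\epsilon+o_P(1)$ for every $\epsilon>0$, which completes the induction.

**Conclusion.** Let $\psi(z)=e^{2xz-x^2H}$. The Gaussian change of measure gives $P_j(x)=\mathbb E_0[\psi(W_M)\mathbf 1\{\text{top}\}]$. A coin on top has $L_a(x)=\hat\psi(W_M^a)$, where
$$\hat\psi(z)=(1-4w^2x^2)^{Mb/2}\left(\frac{1+2wx}{1-2wx}\right)^{z/(2w)}.$$
For fixed $A>0$, the function $\min(\hat\psi,A)$ converges uniformly to $\min(\psi,A)$. Since $\psi$ is increasing, we may integrate $\hat F_{M,j}\le F_{M,j}+e_M$ over its level sets. For all $j$ simultaneously, this gives
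$$Q_j(x)\le P_j(x)+Ae_M+o(1)+\frac1k\sum_a(L_a(x)-A)_+.$$
By (4), the last term has mean at most $C/A$. Take the limit (1), and then let $A\to\infty$. All bounds are uniform over the rule for opening blocks. ∎
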